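# Sequential Correlated Equilibria with a Trembling Mediator Can Be Computed in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forgiving correlated equilibrium (Zhang 2022) gives good advice to a player who has disobeyed, but only while nobody else has. It can therefore rest on threats that no one would carry out. We remove this restriction without losing tractability. Given the tree of a finite game of perfect recall, with any number of players and rational payoffs and chance probabilities, we compute in polynomial time a mediator for which obedience is an exact sequential equilibrium in the sense of Kreps and Wilson. The mediator draws all its messages before play, and players remember every message they receive. Off the path of play, beliefs may attribute a surprise to a tremble by the mediator, and these trembles use messages richer than action recommendations. The main obstacle is that a player can reach one infoset with exponentially many histories of advice. We design trembles under which polynomially many summaries of these histories suffice.

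## 1 Introduction

A theory of play in sequential games faces two demands. Its equilibria should be possible to find, and they should not depend on threats that a player would abandon when tested. Correlation answers the first demand. Nash equilibria are PPAD-hard to compute (Chen, Deng and Teng 2009), whereas correlated equilibria of normal-form games solve a linear program and arise from simple learning rules (Hart and Mas-Colell 2000). The sequential equilibrium of Kreps and Wilson (1982) answers the second demand, but it refines Nash equilibrium and inherits its hardness.

In extensive-form games, correlation is tractable when a mediator draws its advice in advance and reveals it one infoset at a time (von Stengel and Forges 2008). Huang and von Stengel (2008) compute such an extensive-form correlated equilibrium in polynomial time, and Farina and Pipis (2024) extend this to all linear deviations. Zhang (2022) and, independently, Morrill et al. (2021) moved toward the second demand. In their forgiving, or behavioral, correlated equilibrium, advice must stay optimal for a player who has already ignored it. Zhang and Sandholm (2024) compute one in polynomial time, but they also show that forgiveness removes no equilibrium outcome. As Zhang (2022) observes, the concept stops short of sequential rationality because it allows only one player to deviate.

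We show that both demands can be met. **For every explicitly given finite game of perfect recall with rational data, a mediator that makes obedience an exact sequential equilibrium can be computed in polynomial time** (Theorem 3.2). Following Myerson (1986), we allow the mediator to tremble, and our trembling mediator uses messages beyond action recommendations. Obedience is then optimal after any number of deviations by any number of players. Each player conditions on everything she has been told, and expects the others to obey from then on.

The hurdle is memory. A deviator may have seen any of exponentially many lists of recommendations, each with its own incentive constraints. Zhang and Sandholm avoid this by giving her a fixed best response after her first deviation. That repair fails here, because the other players must now respond optimally to her new advice, which in turn changes her best response.

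Our solution is to choose the trembles. We rank the actions at each infoset from the largest subtree to the smallest. When a player is advised to take action $j$ and takes action $r$, we record only $\min(j,r)$. In a game with $N$ nodes, this leaves at most $N$ records at each infoset. We then build a mediator that occasionally lets a player pass through the tree knowing only this record. Doing so creates unplanned play, but only in smaller subtrees, and we order the tremble probabilities so that this play vanishes from every limiting belief. What remains is a linear program with polynomially many rows.

Several ingredients come from earlier work. Ranking subtrees by size is the idea behind heavy-path decomposition (Sleator and Tarjan 1983). Sugaya and Wolitzky (2021) use a special message to cue a player's tremble. Our fallback strategies adapt the best responses of Zhang and Sandholm (2024). We solve the linear program by the ellipsoid-against-hope method, using the trigger fixed points of Farina et al. (2022). We pass to the limit by the basis argument of Farina, Gatti and Sandholm (2018).

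The closest work is Marchesi and Gatti (2021), who combine the ellipsoid method with this basis argument and state a polynomial-time algorithm for a trembling-hand perfect correlated equilibrium. Their incentive constraints condition on one recommendation at a time. Section 3.3 shows that these constraints do not ensure sequential rationality for players who remember their advice, so our theorem does not follow from their argument. A different line of work computes equilibria for mediators that receive reports during play (Zhang and Sandholm 2022). Our mediator receives none.

## 2 Notation

Fix a finite game $\Gamma$ of perfect recall, given as a tree with $N$ nodes. Chance probabilities are positive rationals, and payoffs $u_i$ are rationals in $[0,1]$. "Polynomial" refers to the length of this description. We ignore players who never move.

An infoset $I$ belongs to player $P(I)$ and has actions $A(I)$. A *sequence* of a player is either $\emptyset$ or a pair $(I,a)$, which stands for her own moves up to and including $a$. Let $\mathrm{pa}(I)$ be her sequence leading to $I$, and call $I$ *initial* if $\mathrm{pa}(I)=\emptyset$. Her sequences form a tree in which $(I,a)$ is a child of $\mathrm{pa}(I)$. The players together have at most $N-1$ nonempty sequences.

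Let $Succ(I,a)$ be the set of infosets $J$ with $\mathrm{pa}(J)=(I,a)$. Let $DES(I)$ consist of $I$ and all infosets of $P(I)$ that follow it. The *ancestry* of $I$ is the list $I_1,a_1,\dots,I_n,a_n$ of her infosets and actions before $I$.

A *realization plan* $x_i$ gives, for each sequence $\sigma$ of player $i$, the probability $x_i(\sigma)$ that her strategy makes all its moves. A *plan at $I$* is a pure continuation strategy started at $I$, written as the $0/1$ vector of the sequences in $DES(I)$ that it plays. We pad this vector with zeros when convenient. The convex hull of the plans at $I$ is (von Stengel 1996)

$$X(I)=\Big\{\pi\ge0:\ \sum_a\pi(I,a)=1,\quad \sum_b\pi(J,b)=\pi(\mathrm{pa}(J))\ \text{ for } J\in DES(I)\setminus\{I\}\Big\}.$$

For a node $z$, let $p(z)$ be the product of the chance probabilities leading to it, and let $\sigma_i(z)$ be the sequence of player $i$ leading to it. Given realization plans $x$ and an infoset $I$ of player $i$, define

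$$R(I;x)=\sum_{z\in I}p(z)\prod_{i'\ne i}x_{i'}(\sigma_{i'}(z)),$$

$$g_i(x)_\sigma=\sum_{\text{leaves } z:\ \sigma_i(z)=\sigma}p(z)\,u_i(z)\prod_{i'\ne i}x_{i'}(\sigma_{i'}(z)),\qquad U(I,\pi;x)=g_i(x)\cdot\pi .$$

Thus $R$ is the probability of reaching $I$ when player $i$ tries to reach it, and $U$ is the counterfactual value of continuing with $\pi$. For $\pi\in X(I)$ we have $0\le U(I,\pi;x)\le R(I;x)$.

## 3 Correlating Signals Off the Path of Play

### 3.1 Forgiving Correlated Equilibria

A *signal* is a distribution $h$ over pure strategy profiles $s$. On reaching $I$, player $P(I)$ is told $s(I)$. Let $S(s,I)$ be the list of her recommendations at $I$ and its ancestors. A deviation $d$ chooses each action from the recommendations seen so far.

**Definition 3.1** (Zhang 2022). A signal $h$ is a *forgiving correlated equilibrium* if, for every infoset $I$, list $\vec a$ and deviation $d$,

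$$\mathbb E_{s\sim h}\big[\mathbf 1(S(s,I)=\vec a)\,\big(U(I,d(s);s)-U(I,s;s)\big)\big]\le0 .$$

In the second argument of $U$, the symbols $d(s)$ and $s$ denote the plans they induce at $I$.

Consider entry deterrence. An entrant wants to enter only if the incumbent will accommodate, and after entry the incumbent strictly prefers accommodating to fighting. The signal "stay out, fight" is forgiving, because the incumbent cannot reach her infoset by any deviation of her own.

### 3.2 Sequential Correlated Equilibria

A *message profile* $m$ assigns to each infoset $I$ a message $m(I)$, which includes a recommended action. A finite set $\Omega$ of message profiles defines the *mediated game* $\Gamma(\Omega)$. First the mediator, an extra player with constant payoff, secretly chooses $m\in\Omega$. Then $\Gamma$ is played, and $P(I)$ reads $m(I)$ on reaching $I$.

The players' infosets in $\Gamma(\Omega)$ are the pairs $(I,H)$, where the *signal history* $H$ lists the messages that some $m\in\Omega$ assigns to $I$ and its ancestors. A player is *obedient* if she takes the recommended action at every such pair.

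**Definition 3.2.** A distribution $q$ on $\Omega$ is a *sequential correlated equilibrium* if $q$ and obedience form a sequential equilibrium of $\Gamma(\Omega)$. That is, there are completely mixed behavior strategy profiles of $\Gamma(\Omega)$ converging to $q$ and obedience whose Bayesian beliefs converge. Under the limiting beliefs, obedience is optimal at every $(I,H)$ against obedient opponents.

Treating the mediator as a player is what allows it to tremble. Gerardi and Myerson (2007) and Sugaya and Wolitzky (2021) discuss this convention. The players tremble independently, on the basis of their own information only.

**Proposition 3.1.** *The action recommendations of a sequential correlated equilibrium form a forgiving correlated equilibrium.*

*Proof.* Suppose that $(I,H)$ has positive probability under $q$ when $P(I)$ plays toward $I$ and the others obey. The probability of her own earlier moves is a common factor of all nodes in $(I,H)$, so it cancels in Bayes' rule. Her limiting belief is therefore the posterior under $q$ and obedient opponents. Multiply her optimality condition by the probability of $(I,H)$, and sum over the histories $H$ whose recommended actions are $\vec a$. ∎

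The refinement is strict even for outcomes. In entry deterrence the incumbent must always be told to accommodate, so the entrant enters.

**Theorem 3.2.** *There is a polynomial-time algorithm that, given a game $\Gamma$ as in Section 2, computes a sequential correlated equilibrium $q$ in the sense of Definition 3.2. Its output has the following form.*

1. *The distribution $q$ is an explicit list of $O(N^4)$ message profiles with rational probabilities. On this list, a player's messages are determined by the actions recommended to her so far.*
2. *The set $\Omega$ and the trembles have a description of polynomial size. From it, the limiting belief over the nodes of $I$ at any given $(I,H)$ can be computed exactly in polynomial time.*

By the first item, $q$ itself is an ordinary signal. Richer messages are needed only in the trembles that justify beliefs. We do not claim the theorem for mediators that cannot tremble, or whose trembles are confined to action recommendations.

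### 3.3 Why Earlier Recommendations Matter

Let player 1 pass through infosets $I_1$ and $I_2$ in turn. At each she may stop with action $L$, stop with action $R$, or continue. Stopping pays $1$ at $I_1$ and $2/3$ at $I_2$. If she continues twice, an indifferent player 2 secretly picks heads or tails. Player 1 then guesses, earning $1/3$ if she is right and $0$ otherwise.

The signal recommends independent uniform stopping actions at $I_1$ and $I_2$. It tells player 2 to pick heads exactly when these two agree, and it always tells player 1 to guess heads. Let each unrecommended action be played with the same small probability.

Given any one recommendation to player 1, the choice of player 2 is uniform. Hence she cannot gain by switching to a fixed continuation strategy on seeing that recommendation. These are the constraints in Theorem 3 of Marchesi and Gatti (2021). Yet after hearing $L$ and then $R$, she strictly prefers to guess tails, so the signal is not even forgiving.

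## 4 From Signal Histories to Tables

### 4.1 Contexts

Let $|I,a|$ be the number of sequences at or below $(I,a)$. At each infoset, name the actions $1,\dots,k$, where $k=|A(I)|$, so that

$$|I,1|\ge|I,2|\ge\dots\ge|I,k| .$$

**Definition 4.1.** If $I$ has ancestry $I_1,a_1,\dots,I_n,a_n$, a *context* at $I$ is a list of integers $c=(c_1,\dots,c_n)$ with $1\le c_l\le a_l$.

The entry $c_l$ will record $\min(j,a_l)$, where $j$ is the action that the mediator had selected for $I_l$.

**Lemma 4.1.** *Each infoset has at most $N$ contexts.*

*Proof.* The ordering gives $a_l\,|I_l,a_l|\le\sum_b|I_l,b|$. This sum is at most $|I_{l-1},a_{l-1}|$ for $l>1$, and at most $N$ for $l=1$. Multiplying these inequalities gives $a_1\cdots a_n\le N$. ∎

### 4.2 Tables

A *head cell* at $I$ is a pair $(I,c)$, where $c$ is a context at $I$. A *tail cell* at $J$ is a tuple $(I,c,j,J)$, where $(I,c)$ is a head cell, $j\in A(I)$ and $J\in DES(I)\setminus\{I\}$. A *table* $t$ assigns to every cell $v$, of every player, an action $t(v)$ at that cell's infoset. By Lemma 4.1, there are at most $N^3$ pairs of a cell and an action.

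A table makes certain cells *active*, by the following recursion.

- The head cell at each initial infoset is active.
- Suppose $(I,c)$ is active with entry $j$. For every $r\in A(I)$ and $J\in Succ(I,r)$, the head cell $(J,(c,\min(j,r)))$ and the tail cell $(I,c,j,J)$ are active.
- Suppose $(I,c,j,J)$ is active with entry $b$. Then $(I,c,j,J')$ is active for every $J'\in Succ(J,b)$.

Each infoset has exactly one active head cell. Let $\chi_{v,a}(t)$ be the indicator that $v$ is active and $t(v)=a$. For a set $S$ of actions, put $\chi_{v,S}=\sum_{a\in S}\chi_{v,a}$.

A table also specifies how to continue from each cell. For a tail cell $v=(I,c,j,J)$, let $t_v$ be the plan at $J$ that follows the entries $t(I,c,j,\cdot)$. For a head cell $v=(I,c)$ with entry $j$, let $t_v^b$ be the plan that plays $b$ and then follows $t(I,c,j,\cdot)$. In this case put $t_v=t_v^j$.

### 4.3 Regrets

List each player's sequences in depth-first preorder, with $\emptyset$ in position $0$. Visit the actions of each infoset in the order $k,\dots,1$, so that smaller subtrees come first. Let $D(\sigma)$ be three times the position of $\sigma$, and let $\Delta(I,r)=D(I,r)-D(\mathrm{pa}(I))$. Then $\Delta(I,r)\ge3$ and $D(\sigma)\le3N-3$. Moreover,

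$$D(I,r)\ge D(\sigma)+3\quad\text{whenever $\sigma$ is at or below $(I,b)$ for some } b>r. \tag{1}$$

Fix $0<\varepsilon\le1/(4N)$. Each table defines a *reference strategy* for each player. She starts in *head mode*. If she is in head mode at $I$, and the active head cell $v$ there has entry $j$, she acts as follows.

- For each $r$, with probability $\varepsilon^{\Delta(I,r)}$ she plays $r$ and stays in head mode.
- For each $b$, with probability $\kappa_I(j,b)$ she enters *tail mode* and follows $t_v^b$ to the end of the game.

Here $\kappa_I(j,b)=\varepsilon^2$ for $b\ne j$, and $\kappa_I(j,j)=1-(k-1)\varepsilon^2-\sum_r\varepsilon^{\Delta(I,r)}$. The realization plan of this strategy is

$$w_i^t(\sigma)=\varepsilon^{D(\sigma)}+\sum_{(I,b)\text{ at or above }\sigma}\ \sum_{v\text{ head cell at }I}\ \sum_j\varepsilon^{D(\mathrm{pa}(I))}\,\kappa_I(j,b)\,\chi_{v,j}(t)\,t_v^b(\sigma). \tag{2}$$

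It depends only on the entries of player $i$, and it satisfies $w_i^t(\sigma)\ge\varepsilon^{D(\sigma)}$.

**Definition 4.2.** A distribution $\mu$ over tables is *stable at $\varepsilon$* if two conditions hold for every infoset $I$, cell $v$ at $I$ and action $a\in A(I)$. First,

$$\mathbb E_\mu\big[\chi_{v,a}\,\big(U(I,\pi;w^t)-U(I,t_v;w^t)\big)\big]\le0\quad\text{for every plan $\pi$ at } I. \tag{3}$$

Second, if $v$ is a head cell,

$$\mathbb E_\mu\big[\chi_{v,a}\,\big(U(I,t_v^b;w^t)-U(I,t_v;w^t)\big)\big]\le0\quad\text{for every } b\ne a. \tag{4}$$

These regrets treat a player at a head cell as though she remembered only her context. We next build a mediator under which that is all she knows about the table.

## 5 The Mediator

Fix $\varepsilon$ and a distribution $\mu$ that is stable at $\varepsilon$. In this section $O(\cdot)$ refers to $\varepsilon\to0$, with constants that depend only on $N$.

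### 5.1 Construction

We first make two kinds of choices that depend on $\mu$.

**Stand-ins.** For a head cell $v$ at $I$, let $W(v,j)=\mathbb E_\mu[\chi_{v,j}\,R(I;w^t)]$. For each $r$, the *stand-in* $a^*(v,r)$ is an action that maximizes $W(v,j)$ over $j\ge r$.

**Fallbacks.** A *label* is a pair $(v,S)$, where $v$ is a cell of some player $i$ and $S$ is a set of actions at $v$ of the form $\{a\}$ or $\{r,\dots,k\}$. Its *fallback* $f_{v,S}$ is a pure strategy whose plan at every infoset $J$ of player $i$ maximizes $\mathbb E_\mu[\chi_{v,S}\,U(J,\cdot\,;w^t)]$. Backward induction on the vector $\mathbb E_\mu[\chi_{v,S}\,g_i(w^t)]$ produces one.

A message at $I$ consists of a *state*, a *tag* in $\{0,\dots,k\}$ and a recommended action. The state is either a cell at $I$ or a label. The mediator draws $t\sim\mu$ and fills in messages from the top of each player's tree downward. The state at an initial infoset is its head cell. In the rules below, "action $b$ leads to" specifies the states at the infosets in $Succ(I,b)$.

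1. **The state at $I$ is a label $(v,S)$.** Use tag $0$ and recommend $f_{v,S}(I)$. Every action leads to the same label.

2. **The state is a tail cell $v=(I',c,j,I)$.** Use tag $0$ and recommend $a=t(v)$. Action $a$ leads to the tail cells $(I',c,j,\cdot)$. Every other action leads to the label $(v,\{a\})$.

3. **The state is a head cell $v=(I,c)$, with $j=t(v)$.** Using fresh randomness, choose one of the following options.

   - *Straight advice with tag $r\in\{0,\dots,k\}$.* Recommend $j$. Every action leads to the tail cells $(I,c,j,\cdot)$. Each tag $r\ge1$ has probability $\varepsilon$. Tag $0$ has the probability left over by all other options, which is at least $1-2N\varepsilon$.
   - *Restart toward $r\in\{1,\dots,k\}$.* Use tag $r$. Recommend $j$ if $j<r$, and recommend $a^*(v,r)$ if $j\ge r$. This option has probability $\varepsilon^{\Delta(I,r)}$ if it recommends $r$, and $\varepsilon^{\Delta(I,r)-1}$ otherwise. Action $r$ leads to the head cells with context $(c,\min(j,r))$. Every other action leads to the tail cells $(I,c,j,\cdot)$ if $j<r$, and to the label $(v,\{r,\dots,k\})$ if $j\ge r$.

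All of this happens before play. Let $q_\varepsilon$ be the resulting distribution of message profiles, and let $\Omega$ be its support.

Finally, define trembling strategies $\beta_\varepsilon$. After a message with tag $r$, a player takes each unrecommended action $b$ with probability $\varepsilon$ if $b=r$, and with probability $\varepsilon^{3N}$ otherwise. She obeys with the remaining probability. The profile $(q_\varepsilon,\beta_\varepsilon)$ is completely mixed in $\Gamma(\Omega)$.

### 5.2 Intuition

A restart lets a player take action $r$ while learning only $\min(j,r)$. She must still be advised to do something, and she is willing to follow the stand-in because the same message is far more often straight advice. She discovers the restart only at her next infoset.

When the stand-in differs from $r$, she is much more likely to obey it than to tremble to $r$. This produces play that the reference strategy omits. However, such a stand-in leads into a subtree that comes earlier in the depth-first order. There, the reference strategy already plays every sequence with much higher probability.

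### 5.3 Proof of Sequential Rationality

Call a state *valid* under $t$ if it is an active cell, or a label $(v,S)$ with $\chi_{v,S}(t)=1$. The first lemma says that earlier messages reveal nothing about the table beyond the current state.

**Lemma 5.1.** *Let $H^-$ list messages at the proper ancestors of $I$, followed by a state at $I$. There is a constant $C$, independent of $t$, such that*

$$\Pr(H^-\mid t)=C\cdot\mathbf 1(\text{the state at } I \text{ is valid under } t).$$

*Proof.* We use induction along the ancestry. The claim is immediate at an initial infoset. Consider a step from $I$ to $J\in Succ(I,b)$ that the rules allow for some table. If the state at $I$ is a label, it determines both the message and the next state, so the claim carries over.

Suppose the state at $I$ is a cell $v$. The conditional probability of the given message and next state depends only on $t(v)$. The next state is valid exactly when $v$ is active and $t(v)$ lies in a certain set $S$, and the conditional probability is zero for $t(v)\notin S$.

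The set $S$ is a singleton except possibly in two cases. The next state may be a label $(v,\{r,\dots,k\})$, or it may be a head cell whose context ends in $r=b$. In both cases $S=\{r,\dots,k\}$, and the step arises only from a restart toward $r$. That option has the same probability and the same message for every $t(v)\ge r$. Hence the conditional probability is always a constant multiple of $\mathbf 1(t(v)\in S)$. ∎

Let $x_i^t$ be the realization plan of player $i$ in $\Gamma$ given $t$, averaged over her messages and her trembles. The second lemma compares it with the reference plan, which does not depend on the stand-ins or fallbacks.

**Lemma 5.2.** *For every table $t$, player $i$ and sequence $\sigma$, we have $x_i^t(\sigma)=(1+O(\varepsilon))\,w_i^t(\sigma)$.*

*Proof.* Say that an action puts the player in head, tail or fallback mode according to whether it leads to head cells, tail cells or a label. We use these terms even if no infoset follows the action. Split $x_i^t(\sigma)$ according to the list of modes along $\sigma$.

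First consider lists that avoid fallback mode. These are the lists of the reference strategy, and both processes consult the same cells. With $j$ denoting the entry of the current cell, their steps have the following probabilities.

| Step | Reference strategy | $(q_\varepsilon,\beta_\varepsilon)$ |
|---|---|---|
| head to head, by action $r$ | $\varepsilon^{\Delta(I,r)}$ | $\varepsilon^{\Delta(I,r)}(1-O(\varepsilon))$ or $\varepsilon^{\Delta(I,r)-1}\cdot\varepsilon$ |
| head to tail, by $b\ne j$ | $\varepsilon^2$ | $\varepsilon\cdot\varepsilon+O(\varepsilon^{3N})$ |
| head to tail, by $j$ | $1-O(\varepsilon)$ | $1-O(\varepsilon)$ |
| tail to tail, by $j$ | $1$ | $1-O(\varepsilon)$ |

Each ratio is $1+O(\varepsilon)$, and a list has at most $N$ steps. These lists therefore contribute $(1+O(\varepsilon))\,w_i^t(\sigma)$.

Now consider the step at which a list first enters fallback mode. One possibility is a tremble to an action other than the tag. Such trembles have total probability at most $N\varepsilon^{3N}\le N\varepsilon^{D(\sigma)+3}$.

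The only other possibility is that the player obeys a stand-in $b>r$ after a restart toward $r$ at some $I$. Then $\sigma$ is at or below $(I,b)$. She arrives at $I$ in head mode with probability at most $\varepsilon^{D(\mathrm{pa}(I))}$. By (1), this event has probability at most

$$\varepsilon^{D(\mathrm{pa}(I))}\,\varepsilon^{\Delta(I,r)-1}=\varepsilon^{D(I,r)-1}\le\varepsilon^{D(\sigma)+2}.$$

There are at most $N$ pairs $(I,r)$. Since $w_i^t(\sigma)\ge\varepsilon^{D(\sigma)}$, all lists that enter fallback mode contribute at most $2N\varepsilon^2\,w_i^t(\sigma)$. ∎

The error in Lemma 5.2 is relative, so it survives conditioning on unlikely events. All terms in $R$ and $U$ are nonnegative, so for every plan $\pi$ at $I$,

$$R(I;x^t)=(1+O(\varepsilon))\,R(I;w^t),\qquad U(I,\pi;x^t)=U(I,\pi;w^t)+O(\varepsilon)\,R(I;w^t). \tag{5}$$

**Proposition 5.3.** *Suppose the mediator uses $q_\varepsilon$ and the opponents of player $i$ use $\beta_\varepsilon$. Conditional on any infoset $(I,H)$ of player $i$, no continuation strategy gains more than $O(\varepsilon)$ over obedience.*

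*Proof.* We first bound the gain from playing an unrecommended action $b$ at $I$ and obeying afterward.

Given $t$, different players' messages and trembles are independent. The probability of player $i$'s own earlier moves depends only on $H$. By Lemma 5.1, the posterior probability of $t$ is therefore proportional to

$$\mu(t)\cdot\mathbf 1(\text{state valid})\cdot\Pr(\text{last tag and action}\mid\text{state},t)\cdot R(I;x^t). \tag{6}$$

Given $t$ and her own messages, a plan $\pi$ has conditional payoff $U(I,\pi;x^t)/R(I;x^t)$. There are three cases.

*The state is a label $(v,S)$.* Obedience follows the plan $f$ of $f_{v,S}$ at $I$, and the deviation follows some fixed plan $\pi$. The gain is

$$\frac{\mathbb E_\mu\big[\chi_{v,S}\,(U(I,\pi;x^t)-U(I,f;x^t))\big]}{\mathbb E_\mu\big[\chi_{v,S}\,R(I;x^t)\big]}. \tag{7}$$

With $w^t$ in place of $x^t$, the numerator is nonpositive by the choice of $f_{v,S}$. By (5), the gain is at most $O(\varepsilon)$.

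*The state is a tail cell $v$, and $a$ is recommended.* Obedience follows $t_v$. The deviation plays $b$ and then follows $f_{v,\{a\}}$, which is a fixed plan $\pi$. The gain is (7) with $\chi_{v,a}$ in place of $\chi_{v,S}$ and $t_v$ in place of $f$. By (3) and (5), it is at most $O(\varepsilon)$.

*The state is a head cell $v$, the tag is $r$, and $a$ is recommended.* If $r=0$, the message is certainly straight advice. If $r\ge1$, straight advice contributes $(1+O(\varepsilon))\,\varepsilon\,W(v,a)$ to the sum of (6) over tables.

A restart has probability at most $\varepsilon^2$. It produces this message only if $t(v)=a<r$, or if $t(v)\ge r$ and $a=a^*(v,r)$. By the choice of stand-in, restarts contribute at most $(1+O(\varepsilon))\,\varepsilon^2k\,W(v,a)$. In particular $W(v,a)>0$, since the message occurs. The posterior probability of a restart is thus $O(\varepsilon)$, and the gain in that event is at most $1$.

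Conditional on straight advice, obedience follows $t_v$ and the deviation follows $t_v^b$. The gain again has the form (7), now with $\chi_{v,a}$. By (4) and (5), it is at most $O(\varepsilon)$.

It remains to consider an arbitrary continuation strategy. Player $i$ has perfect recall in $\Gamma(\Omega)$, so her beliefs do not depend on her own strategy. By telescoping, her gain over obedience equals the expected sum of the one-step gains at the infosets she visits. She visits at most $N$ of them. ∎

## 6 Main Algorithm

We now compute distributions that are stable at all small $\varepsilon$, as a single family of rational functions.

### 6.1 A Fixed Tremble Size

We attach nonnegative weights to the constraints of Definition 4.2. For each cell $v$ at $I$ and action $a$, let $y_{v,a}$ be a vector in the cone generated by $X(I)$. Write $\|y_{v,a}\|=\sum_b y_{v,a}(I,b)$ for its total weight. For each head cell $v$ and $b\ne a$, let $y_{v,a,b}\ge0$ be a scalar.

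Together these weights form a vector $y$ of dimension $M\le2N^4$. It ranges over a cone $K=\{y\ge0:Fy=0\}$, where $F$ is an explicit matrix with entries in $\{0,\pm1\}$. Writing $I$ for the infoset of $v$, define $c_t(\varepsilon)\in\mathbb R^M$ by

$$\begin{aligned}c_t(\varepsilon)\cdot y={}&\sum_{v,a}\chi_{v,a}(t)\big(U(I,y_{v,a};w^t)-\|y_{v,a}\|\,U(I,t_v;w^t)\big)\\&+\sum_{v\text{ head}}\ \sum_{a}\sum_{b\ne a}y_{v,a,b}\,\chi_{v,a}(t)\big(U(I,t_v^b;w^t)-U(I,t_v;w^t)\big).\end{aligned}$$

Then $\mu$ is stable at $\varepsilon$ exactly when $\sum_t\mu(t)\,c_t(\varepsilon)\cdot y\le0$ for all $y\in K$.

**Lemma 6.1.** *Given a rational $\varepsilon\in(0,1/(4N)]$ and a rational $y\in K$, one can find a table $t$ with $c_t(\varepsilon)\cdot y\le0$, in time polynomial in the lengths of $\Gamma$, $\varepsilon$ and $y$.*

*Proof.* We first construct a random table with independent entries and $\mathbb E[c_t\cdot y]=0$.

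Partition the cells into *blocks*. The *main block* of a head cell $(I,c)$ contains that cell and all tail cells $(I,c,j,J)$ for which $J$ follows action $j$ at $I$. For each $j$, each $b\ne j$ and each $J_0\in Succ(I,b)$, the head cell also has a *side block* $\{(I,c,j,J):J\in DES(J_0)\}$.

Every block has a top infoset $I_0$ and one cell at each infoset of $DES(I_0)$. A cell in the block is active exactly when the top cell is active and the block's entries lead to it. Independent distributions for these entries form a behavior strategy, and they can realize any $x\in X(I_0)$.

Let $\alpha$ be the probability that the top cell is active. This event depends only on head cells strictly above $I_0$. Let $x|_{J,a}$ be $x$ with all coordinates set to zero except those at or below $(J,a)$. For the block's cell $v$ at $J$,

$$\mathbb E[\chi_{v,a}]=\alpha\,x(J,a),\qquad\mathbb E[\chi_{v,a}\,t_v]=\alpha\,x|_{J,a}. \tag{8}$$

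If $v$ is a head cell and $b\ne a$, then also

$$\mathbb E[\chi_{v,a}\,t_v^b]=\alpha\,x(J,a)\,\pi_{a,b}. \tag{9}$$

Here $\pi_{a,b}\in X(J)$ plays $b$ and then follows the behavior strategies of the corresponding side blocks.

Put $\hat y_{J,a}=y_{v,a}$ if $v$ is a tail cell, and $\hat y_{J,a}=y_{v,a}+\sum_{b\ne a}y_{v,a,b}\,\pi_{a,b}$ if it is a head cell. Let $i$ be the block's owner. The vector $g_i(w^t)$ depends only on other players' entries. Hence the block's contribution to $\mathbb E[c_t\cdot y]$ is

$$\alpha\ \mathbb E[g_i(w^t)]\cdot\sum_{J,a}\big(x(J,a)\,\hat y_{J,a}-\|\hat y_{J,a}\|\;x|_{J,a}\big). \tag{10}$$

For $\hat y_{J,a}\ne0$, consider the linear map

$$x\ \mapsto\ x-x|_{J,a}+x(J,a)\,\hat y_{J,a}/\|\hat y_{J,a}\| .$$

It replaces the play that begins with $(J,a)$ by a mixed plan at $J$, so it sends $X(I_0)$ into itself. So does the average of these maps with weights proportional to $\|\hat y_{J,a}\|$. This average has a fixed point, which a linear program finds. At that point the sum in (10) vanishes. If all the weights are zero, any $x$ will do.

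Choose $x$ in this way for every side block, which determines the plans $\pi_{a,b}$. Then do the same for every main block. This gives $\mathbb E[c_t\cdot y]=0$.

For any independent distribution of the entries, $\mathbb E[c_t\cdot y]$ can be evaluated in polynomial time. Indeed, $\alpha$ is a product of probabilities along an ancestry, and (2), (8) and (9) give $\mathbb E[w^t]$. Independence across players gives $\mathbb E[g_i(w^t)]=g_i(\mathbb E[w^t])$, and then (10) applies. The expectation is affine in the distribution of each entry. We may therefore fix the entries one at a time without increasing it. ∎

We use the ellipsoid-against-hope method (Papadimitriou and Roughgarden 2008; Jiang and Leyton-Brown 2015) in the following form. It is Theorem 3.1 of Farina and Pipis (2024), with the large strategy set taken to be a simplex.

**Theorem 6.2.** *Let $Y$ be a nonempty rational polytope given by explicit inequalities. Let $(c_t)$ be a finite family of rational vectors, each of encoding length at most $\varphi$. Suppose that a polynomial-time oracle, given a rational $y\in Y$, returns $t$ and $c_t$ with $c_t\cdot y\le0$. Then, in time polynomial in $\varphi$ and the description of $Y$, one can find a distribution $\mu$ of polynomial support with $\sum_t\mu(t)\,c_t\cdot y\le0$ for all $y\in Y$.*

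Take $Y$ to be the set of points of $K$ whose coordinates sum to at most $1$. With Lemma 6.1 as the oracle, we obtain a stable distribution at any given rational $\varepsilon\le1/(4N)$. The running time is polynomial in the lengths of $\Gamma$ and $\varepsilon$.

### 6.2 All Small Tremble Sizes

**Proposition 6.3.** *In polynomial time one can compute $\varepsilon_0>0$, at most $M+1$ tables, and rational functions $\mu_\varepsilon(t)$ on these tables, such that $\mu_\varepsilon$ is stable at $\varepsilon$ for every $\varepsilon\in(0,\varepsilon_0]$. The support of $\mu_\varepsilon$ is the same for all these $\varepsilon$.*

*Proof.* By (2), each $w_i^t(\sigma)$ is an integer polynomial in $\varepsilon$ of degree $O(N)$, whose coefficients have absolute sum $O(N^2)$. Each entry of $c_t$ is a signed sum of at most $2N$ terms of the form $p(z)u_i(z)\prod_{i'\ne i}w_{i'}^t(\sigma_{i'}(z))$.

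Multiply all the $c_t$ by a common denominator of the numbers $p(z)u_i(z)$. Their entries become integer polynomials of degree at most $\ell$, with coefficients of absolute sum at most $2^\ell$. Here $\ell$ is an explicit bound, polynomial in the input length and independent of $t$.

By Farkas' lemma, $\mu$ is stable exactly when $\sum_t\mu(t)\,c_t(\varepsilon)\le F^\top\xi$ for some $\xi$. In standard form, the system is

$$\sum_t\mu(t)\,c_t(\varepsilon)-F^\top\xi^++F^\top\xi^-+\zeta=0,\qquad\sum_t\mu(t)=1,\qquad\mu,\xi^\pm,\zeta\ge0. \tag{11}$$

It has $M+1$ rows. The slack columns and any one table column give it full row rank. Set

$$L=(M+1)!\;2^{\ell(M+1)},\qquad\varepsilon_0=\frac1{4NL}.$$

The number $\varepsilon_0$ has polynomial length. Use Section 6.1 to find a stable distribution at $\varepsilon_0$. Restrict (11) to the tables in its support, and compute a basic feasible solution at $\varepsilon_0$. Let $B(\varepsilon)$ be the matrix of basic columns.

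By Cramer's rule, each basic variable is a determinant divided by $\det B(\varepsilon)$. All these determinants are integer polynomials whose coefficients have absolute sum at most $L$. A nonzero polynomial of this kind can be written as $\varepsilon^e(\gamma+\varepsilon\,Q(\varepsilon))$, with $|\gamma|\ge1$ and $|Q|\le L$ on $[0,1]$. It therefore has a constant nonzero sign on $(0,\varepsilon_0]$.

It follows that $B(\varepsilon)$ is invertible throughout this interval, and that each basic variable is either identically zero or always positive. The basic solution is thus feasible for every $\varepsilon\in(0,\varepsilon_0]$. The determinants have polynomial degree and coefficient length, so interpolation computes them in polynomial time. ∎

### 6.3 Proof of Theorem 3.2

Take $\mu_\varepsilon$ from Proposition 6.3, and choose the stand-ins and fallbacks symbolically. This takes polynomially many comparisons between rational functions of polynomial size, all with denominator $\det B(\varepsilon)$. Decide each comparison by its lowest-order terms. The resulting choices are correct for all sufficiently small $\varepsilon$.

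For these $\varepsilon$, the support of $\mu_\varepsilon$ is constant and every option of the mediator has positive probability. Hence $\Omega$ does not depend on $\varepsilon$, and the $(q_\varepsilon,\beta_\varepsilon)$ are completely mixed profiles of one finite game $\Gamma(\Omega)$.

Their probabilities and Bayesian beliefs are bounded rational functions of $\varepsilon$, so they converge as $\varepsilon\to0$. The limit of $\beta_\varepsilon$ is obedience. Let $q$ be the limit of $q_\varepsilon$. Conditional payoffs are continuous in beliefs and strategies. By Proposition 5.3, obedience is therefore exactly optimal at every $(I,H)$ in the limit. Thus $q$ is a sequential correlated equilibrium.

Under $q$, the mediator draws a table from $\lim_{\varepsilon\to0}\mu_\varepsilon$ and gives straight advice with tag $0$ at every initial infoset. No later state is a head cell, so each table yields one message profile. All tags are $0$, and each state is determined by the infoset and the earlier recommended actions. Since $M\le2N^4$, this proves the first item.

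The functions $\mu_\varepsilon$, the stand-ins and the fallbacks describe $\Omega$ and the trembles. There are polynomially many states, so a forward pass along $\sigma$ computes the polynomial $x_i^t(\sigma)$ in polynomial time. In (6), replace $R(I;x^t)$ by its summand for a node $z\in I$, and sum over the tables. After normalization, this gives the belief in $z$ as a rational function of polynomial size. Its lowest-order terms give the limit, which proves the second item. ∎

## 7 Further Guarantees

### 7.1 Weakly Dominated Actions

A sequential equilibrium may use weakly dominated actions, but the one we compute does not. Call $a$ *weakly dominated at $I$* if some $\pi\in X(I)$ has the following property. For every plan $\rho$ at $I$ that begins with $a$, we have $U(I,\pi;s)\ge U(I,\rho;s)$ for all pure profiles $s$, with strict inequality for at least one.

**Proposition 7.1.** *In the equilibrium constructed for Theorem 3.2, no profile in $\Omega$ recommends a weakly dominated action.*

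*Proof.* Suppose $\pi$ weakly dominates $a$ at $I$. Every reference plan is strictly positive, so it is induced by a mixed strategy of full support. Hence $U(I,\pi;w^t)>U(I,\rho;w^t)$ for every table $t$ and every $\rho$ that begins with $a$.

Constraint (3) extends by linearity to $\pi\in X(I)$. It therefore forces $\mathbb E_{\mu_\varepsilon}[\chi_{v,a}]=0$ for every cell $v$ at $I$. This rules out $a$ as the entry of an active cell. It also rules out $a$ as a stand-in, because any stand-in that is used has $W(v,a)>0$. Finally, the fallback of a label that occurs is optimal at $I$, so it does not choose $a$. ∎

### 7.2 Linear Deviations

A signal is a *linear correlated equilibrium* if no player gains by applying to her recommended realization plan a linear map from her set of realization plans to itself. Farina and Pipis (2023) show that these maps are represented by a polytope $\mathcal M_i$ of matrices with an explicit linear description of polynomial size.

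**Proposition 7.2.** *Theorem 3.2 still holds, with a polynomial bound in place of $O(N^4)$, if the action recommendations of $q$ must also form a linear correlated equilibrium.*

*Proof.* Let $t_i^\circ$ be the pure realization plan that follows $t_v$ from each initial head cell $v$ of player $i$. Add to Definition 4.2 the constraints

$$\mathbb E_\mu\big[g_i(w^t)\cdot(\Phi\,t_i^\circ-t_i^\circ)\big]\le0\qquad\text{for all } i \text{ and }\Phi\in\mathcal M_i .$$

Their weights are pairs $(\theta_i,\theta_i\Phi_i)$ with $\theta_i\ge0$ and $\Phi_i\in\mathcal M_i$. After splitting free variables and adding slacks, the enlarged cone again has the form $\{y\ge0:Fy=0\}$, with $F$ an integer matrix of polynomial size.

In Lemma 6.1, merge the main blocks of each player's initial infosets. Their top cells are always active, and their joint realization plan is $x=\mathbb E[t_i^\circ]$. The sum in (10) gains the term $\theta_i(\Phi_ix-x)$. It still vanishes if we include $\Phi_i$, with weight $\theta_i$, in the average whose fixed point we take. Sections 6.2 and 6.3 then apply with larger $M$ and $\ell$.

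By (2), $w_i^t\to t_i^\circ$ as $\varepsilon\to0$, and $t_i^\circ$ is the plan recommended under $q$. In the limit, the added constraints are exactly those of a linear correlated equilibrium. ∎

## References

Chen, X., X. Deng and S.-H. Teng. 2009. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56.

Farina, G., A. Celli, A. Marchesi and N. Gatti. 2022. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. *Journal of the ACM* 69.

Farina, G., N. Gatti and T. Sandholm. 2018. Practical exact algorithm for trembling-hand equilibrium refinements in games. *NeurIPS*.

Farina, G. and C. Pipis. 2023. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. *NeurIPS*.

Farina, G. and C. Pipis. 2024. Polynomial-time computation of exact Φ-equilibria in polyhedral games. arXiv:2402.16316.

Gerardi, D. and R. Myerson. 2007. Sequential equilibria in Bayesian games with communication. *Games and Economic Behavior* 60.

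Hart, S. and A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

Huang, W. and B. von Stengel. 2008. Computing an extensive-form correlated equilibrium in polynomial time. *WINE*.

Jiang, A. X. and K. Leyton-Brown. 2015. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior* 91.

Kreps, D. and R. Wilson. 1982. Sequential equilibria. *Econometrica* 50.

Marchesi, A. and N. Gatti. 2021. Trembling-hand perfection and correlation in sequential games. *AAAI*. arXiv:2012.06528.

Morrill, D., R. D'Orazio, M. Lanctot, J. Wright, M. Bowling and A. Greenwald. 2021. Efficient deviation types and learning for hindsight rationality in extensive-form games. *ICML*.

Myerson, R. 1986. Multistage games with communication. *Econometrica* 54.

Papadimitriou, C. and T. Roughgarden. 2008. Computing correlated equilibria in multi-player games. *Journal of the ACM* 55.

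Sleator, D. and R. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26.

Sugaya, T. and A. Wolitzky. 2021. The revelation principle in multistage games. *Review of Economic Studies* 88.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14.

von Stengel, B. and F. Forges. 2008. Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research* 33.

Zhang, B. H. and T. Sandholm. 2022. Polynomial-time optimal equilibria with a mediator in extensive-form games. arXiv:2206.15395.

Zhang, B. H. and T. Sandholm. 2024. On the outcome equivalence of extensive-form and behavioral correlated equilibria. *AAAI*. arXiv:2402.05245.

Zhang, H. 2022. A simple adaptive procedure converging to forgiving correlated equilibria. arXiv:2207.06548.
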